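# DMulti-MADS can have a single linked sequence while its list converges to the whole Pareto set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiobjective direct search method DMulti-MADS maintains a list of nondominated points. Its convergence theory reaches this list through linked sequences, the infinite lines of descent of its members. This work asks how many linked sequences exist. For the method without search step, there may be only one.

With coordinate polling, this happens on ZDT1, ZDT2, ZDT4 and the biobjective DTLZ1–3, when the position variable starts at a bound and the distance variables start at almost any value. On ZDT2 in two variables, it also happens for suitable starting points and poll schedules that satisfy the density assumption of the theory. The list then converges to the whole Pareto segment, and the only linked sequence converges to one endpoint. A smooth construction gives the same collapse in every dimension for orthogonal poll sets indexed by the frame size, provided that the frames shrink by a large factor. Finally, under a density condition on steps shared by the list, stationarity is proved without linked sequences.

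**Key words.** Multiobjective optimization, derivative-free optimization, mesh adaptive direct search, linked sequences, Clarke analysis.

## 1 Introduction

The subject of this work is the asymptotic behavior of direct search on the problem

$$MOP:\quad \min_{x\in\Omega} f(x)=[f_1(x),\ldots,f_m(x)]^\top,$$

where $\Omega\subset\mathbb R^n$ is compact, $m\ge2$, and only values of $f$ are available.

Several methods for $MOP$ improve a list of nondominated points. For direct multisearch (DMS), the analysis of [6] certifies the stationarity of at least one limit point. To certify more, Liuzzi, Lucidi and Rinaldi [11] introduced *linked sequences*, in which each list member is generated from the preceding one. Bigeon, Le Digabel and Salomon [3] use this notion for DMulti-MADS, which always polls around a point with largest frame size. They prove that every linked sequence contains a refining subsequence. This is the basis of their claim that the method reaches a set of stationary points, where DMS guarantees one.

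A statement about every linked sequence is only as strong as the supply of such sequences. Existence follows from König's lemma, but a line of descent ends when all its members are dominated. How many linked sequences are there, and how much of the limit of the list do they reach?

This question does not seem to have been studied. The complexity bound of [5] contains the number of finite linked sequences as a parameter. Lapucci, Mansueto and Pucci [9] divide the linked sequences of gradient-based methods into refining and exploring ones. Stationarity of entire lists is obtained in [9] with derivatives, and in [10] for smooth problems under an assumption relating the search directions to the criticality measure. These results concern other algorithms and do not count infinite lines of descent. In single-objective optimization, the examples of Audet [2] delimit the theory of pattern search in a similar spirit.

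This work shows that the number can be exactly one, even when the list converges to an uncountable Pareto set. The results concern the algorithm of Section 2, which has no search step.

- On nondegenerate problems with position and distance variables, polled separately, there is a dichotomy. Either the distance variables stop at a poll-stationary value after finitely many iterations, or exactly one linked sequence exists (Theorem 3.1).
- On ZDT2 in two variables, all the assumptions of [3] can hold while the only linked sequence converges to an endpoint of the Pareto segment. The frame size does not even tend to zero (Theorem 4.1). In contrast, coordinate polling without frame enlargement, oldest point first, gives linked sequences to every Pareto optimal point (Theorem 4.2).
- The collapse also occurs for orthogonal poll sets indexed by the frame size, if consecutive step lengths differ by a factor of at least 32. This holds for every selection rule in the relaxed class of [4] (Theorem 5.1).

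These results do not contradict the theorems of [3] on linked sequences. They show that those theorems need not certify more than one point. Theorem 6.1 recovers a statement about a set of points from another consequence of the largest-frame rule.

Section 2 describes the algorithm and its lines of descent. Sections 3, 4 and 5 establish the results above. Section 6 treats stationarity, and Section 7 concludes.

## 2 DMulti-MADS and its linked sequences

A point $x$ *weakly dominates* $x'$ if $f(x)\le f(x')$ componentwise. It *dominates* $x'$ if, in addition, $f(x)\ne f(x')$. The same words are used for objective vectors.

### 2.1 The algorithm

Throughout, $1/\tau\ge2$ is an integer, and the first list $L^0$ contains one point $x^0\in\Omega$ with frame size $\Delta^0=1$. A point with frame size $\tau^i$ is said to have *level* $i$. Its mesh size is $\delta_i=\min\{\tau^i,\tau^{2i}\}$. Iteration $k$ transforms $L^k$ into $L^{k+1}$ as in [3, Algorithms 2 and 3], with the optional search step omitted.

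1. **Selection.** Choose a center $x^k\in L^k$ of least level $i$, and set $\Delta^k=\tau^i$.
2. **Poll.** Evaluate $x^k+d$ for $d$ in a positive spanning set of steps $d\in\delta_i\mathbb Z^n$ with $\|d\|_\infty\le\tau^i$. Reject infeasible points. The iteration is *successful* if a poll point dominates $x^k$, and the poll may stop as soon as this occurs.
3. **List update.** Drop the poll points dominated by other poll points, and process the others one at a time. Discard a point weakly dominated by a list member. Otherwise insert it and remove the members it dominates. It is *promoted*, and receives level $i-1$, if it removes a member or strictly improves the best value of some objective in the list. Otherwise it receives level $i$.
4. **Frame update.** If the iteration is unsuccessful, give $x^k$ level $i+1$.

Step 3 adopts the convention that a repeated objective vector is discarded. The problem of Section 4 is injective, so there the convention only prevents a point from being inserted twice.

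Ties in Step 1 are broken arbitrarily unless a rule is specified. The *spread rule* [3, Algorithm 4] treats a list of at least three points as follows. The list is sorted according to each $f_i$. Then $\gamma_i(x)$ is the gap between the two neighbors of $x$, or twice the gap to its only neighbor, divided by the range of $f_i$ on the list. Among the points of least level, one that maximizes $\max_i\gamma_i$ is selected.

Two consequences of the updates are used repeatedly.

- Every feasible evaluated point is weakly dominated by a member of each later list. In particular, a point enters the list at most once.
- A member passes from level $i$ to level $i+1$ only through an unsuccessful, hence complete, poll at level $i$.

### 2.2 Linked sequences

The *predecessor* of a point of $L^{k+1}$ is the point itself if it belongs to $L^k$, and $x^k$ otherwise. Iterating this map gives its ancestors. The following is [3, Definition 5.1].

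**Definition 2.1.** A *linked sequence* is an infinite sequence $y^k\in L^k$ such that $y^k$ is the predecessor of $y^{k+1}$ for all $k\ge0$.

**Definition 2.2.** Iteration $k$ is a *bottleneck* if, for some $k'>k$, every member of $L^{k'}$ has $x^k$ as its ancestor in $L^k$.

**Lemma 2.1.** *A linked sequence exists. If there are infinitely many bottlenecks, it is unique, and it satisfies $y^k=x^k$ at every bottleneck.*

*Proof.* The lists are finite and nonempty, so König's lemma gives existence. Every linked sequence passes through the center of each bottleneck. Two linked sequences that agree at an index agree at all earlier indices. □

A *refining subsequence* is a sequence of centers of unsuccessful iterations whose frame sizes tend to zero. Its *refining directions* are, up to scaling, the cluster points of its normalized feasible poll steps. The following result is quoted from [3, Theorem 5.5]; see also [6, Theorem 4.9].

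**Theorem 2.1.** *Let a refining subsequence converge to $\hat x\in\Omega$. Assume that $f$ is Lipschitz near $\hat x$, that the hypertangent cone at $\hat x$ is nonempty, and that the refining directions are dense in the Clarke tangent cone. Then $\hat x$ is Pareto-Clarke critical: for each $d$ in that cone, some $i$ satisfies $f_i^\circ(\hat x;d)\ge0$.*

### 2.3 Stages

For $\ell\ge0$, let $k_\ell$ be the first index $k$ at which all members of $L^k$ have level at least $\ell$. *Stage $\ell$* consists of the iterations $k_\ell\le k<k_{\ell+1}$.

**Lemma 2.2.** *Each $k_\ell$ is finite, and all members of $L^{k_\ell}$ have level exactly $\ell$. For $\ell\ge1$, each of them was the center of an unsuccessful iteration at level $\ell-1$ during stage $\ell-1$.*

*Proof.* Let $\ell\ge1$. Before $k_\ell$, all centers have level at most $\ell-1$. The feasible trial points therefore lie in the finite set $\Omega\cap(x^0+\delta_{\ell-1}\mathbb Z^n)$. Each enters at most once and is polled at most once per level, so $k_\ell$ is finite.

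These points enter with level at most $\ell-1$. They can exceed that level only by an unsuccessful poll at level $\ell-1$, and no such poll precedes $k_{\ell-1}$. □

## 3 Problems with position and distance variables

Many test problems have variables $u$ that locate a point along the front and variables $v$ that control its distance to the front [8]. Let $V\subset\mathbb R^q$ be compact and consider

$$\Omega=[0,1]^p\times V,\qquad f(u,v)=\Phi(u,g(v)),\qquad g:V\to\mathbb R.$$

**Assumption 3.1.** *For $u,u'\in[0,1]^p$ and $t,t'\in g(V)$:*

*(a) if $t<t'$, then $\Phi(u,t)$ dominates $\Phi(u,t')$;*

*(b) if $t'\ge t$ and $\Phi(u',t')\le\Phi(u,t)$, then $u'=u$, and hence $t'=t$;*

*(c) each $\Phi_i(\cdot,t)$ attains its minimum at a vertex of $[0,1]^p$.*

The following maps satisfy this assumption. The first two lines contain the ZDT problems [13] and the biobjective DTLZ problems [7] considered here.

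- $(u,\,t-\sqrt{ut})$ and $(u,\,t-u^2/t)$ for $t\ge1$: ZDT1, ZDT4 and ZDT2.
- $\frac{1+t}{2}(u,\,1-u)$ and $(1+t)(\cos\frac{\pi u}2,\,\sin\frac{\pi u}2)$ for $t\ge0$: DTLZ1, DTLZ2 and DTLZ3.
- $(u^2+t,\,(1-u)^2+t)$, which gives two spherical quadratics when $g(v)=\|v\|^2$.
- $(u_1+t,\ldots,u_p+t,\,t-\sum_iu_i)$, with any number of objectives.

The poll is called *split* if its steps at level $j$ are $\pm\tau^je_i$ for $i\le p$, together with $(0,\omega)$ for $\omega$ in a set $W_j$ that depends only on $j$. Coordinate polling, with steps $\pm\tau^je_i$ for all $i\le n$, is an example.

A point $v\in V$ is *$j$-stationary* if $g(v+\omega)\ge g(v)$ whenever $\omega\in W_j$ and $v+\omega\in V$. Write $G_j=[0,1]^p\cap\tau^j\mathbb Z^p$.

### 3.1 Preliminaries

**Lemma 3.1.** *Let Assumption 3.1 hold, let $j\ge0$, and let $t$ be the least value of $g$ at the feasible points evaluated before iteration $k$. Suppose that every member of $L^k$ with value $t$ has its position in $G_j$ and has undergone an unsuccessful poll containing the steps $\pm\tau^je_i$, $i\le p$. Then $L^k$ has exactly one member at each position of $G_j$, and this member has value $t$.*

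*Proof.* Every evaluated point with value $t$ is weakly dominated by a member of $L^k$. By (b), that member has the same position and value. The positions of the members with value $t$ thus form a nonempty subset of $G_j$ that is closed under grid adjacency. This subset is $G_j$. Condition (a) and the convention on repeated vectors exclude other members at these positions. □

The next lemma contains the mechanism. A promoted point and its descendants take priority over the old points, and eliminate them before they are polled. This resembles a selective sweep in population genetics [12].

**Lemma 3.2.** *Let Assumption 3.1 hold. Suppose that $\ell\ge1$, that $L^{k_\ell}=G_{\ell-1}\times\{v\}$, and that the poll is split during stage $\ell$.*

1. *If $v$ is $\ell$-stationary, no member is removed during stage $\ell$, and all entering points have distance part $v$.*
2. *Otherwise, iteration $k_\ell$ is a bottleneck.*

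*Proof.* First consider a trial point $(u,v)$ processed while all members have $g$-value at most $g(v)$. By (b), it dominates no member. By (c), it improves no best objective value, since the vertices paired with $v$ have been evaluated. It is therefore not promoted.

If $v$ is $\ell$-stationary, every feasible level-$\ell$ step in the distance variables leads to a point weakly dominated by the center. The first statement follows by induction on the iterations of the stage.

Suppose now that $v$ is not $\ell$-stationary. At iteration $k_\ell$, a point $z$ with the position of the center and a smaller $g$-value removes the center. It enters with level $\ell-1$. Any other point entering at this iteration has distance part $v$ and level $\ell$.

Let $k'>k_\ell$ be the first index at which all levels are again at least $\ell$. Then $k'\le k_{\ell+1}$. Let $Z$ consist of $z$ and the points that enter at iterations $k_\ell<k<k'$. The centers of these iterations have level at most $\ell-1$, so they belong to $Z$. Hence every point of $Z$ descends from $z$, has its position in $G_{\ell-1}$, and enters with level at most $\ell-1$.

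The least $g$-value $t$ found before $k'$ is smaller than $g(v)$. The members of $L^{k'}$ with value $t$ therefore belong to $Z$. Their levels have reached $\ell$, so they have undergone an unsuccessful poll at level $\ell-1$. By Lemma 3.1, no point of $G_{\ell-1}\times\{v\}$ remains in $L^{k'}$. All its members descend from $x^{k_\ell}$. □

### 3.2 The dichotomy

Write $x^0=(u^0,v^0)$, and let $\Lambda_j$ be the additive group generated by the sets $W_i$, $i\le j$.

**Assumption 3.2.** *For each $j\ge0$, the function $g$ takes distinct values at distinct $j$-stationary points of $V\cap(v^0+\Lambda_j)$.*

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, let the poll be split, and let $u^0$ be a vertex of $[0,1]^p$. For any tie-breaking rule, $L^{k_\ell}=G_{\ell-1}\times\{v_\ell\}$ for all $\ell\ge1$, and exactly one of the following holds.*

1. *The sequence $v_\ell$ changes infinitely often, and there is exactly one linked sequence.*
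2. *The sequence $v_\ell$ is eventually equal to a point $\hat v$ that is $j$-stationary for all large $j$. The limits of linked sequences include a dense subset of $[0,1]^p\times\{\hat v\}$.*

*Proof.* All feasible positions evaluated before $k_\ell$ lie in $G_{\ell-1}$. By Lemmas 2.2 and 3.1, $L^{k_\ell}$ has one member at each of these positions, all with the same $g$-value. Their distance parts are $(\ell-1)$-stationary by Lemma 2.2 and (a). Assumption 3.2 shows that they coincide.

If $v_{\ell+1}\ne v_\ell$, then $k_\ell$ is a bottleneck by Lemma 3.2. If this occurs infinitely often, Lemma 2.1 gives the first case.

Otherwise, $\hat v=v_{j+1}$ is $j$-stationary for all large $j$, and removals eventually cease by Lemma 3.2. Each point $(u,\hat v)$ with $u\in\bigcup_jG_j$ then stays in the list forever and defines an eventually constant linked sequence. □

**Corollary 3.1.1.** *Let Assumption 3.1 hold, let $V$ be a box with nonempty interior, and let $u^0$ be a vertex. Suppose that $g$ is either real analytic and coercive on $\mathbb R^q$, or strictly increasing in each variable. With coordinate polling, there is exactly one linked sequence for almost every $v^0\in V$.*

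*Proof.* The group $\Lambda=\bigcup_j\tau^j\mathbb Z^q$ is countable.

In the analytic case, $g$ is neither constant nor periodic. The zero sets of $\nabla g$ and of $g(\cdot+a)-g(\cdot+a')$, for $a\ne a'$, are therefore null. For almost every $v^0$, the function $g$ is injective on $v^0+\Lambda$, and this set contains no critical point of $g$ and no boundary point of $V$. Assumption 3.2 then holds. The second case of Theorem 3.1 is excluded, since an interior point that is $j$-stationary for all large $j$ is critical.

In the increasing case, $v$ is $j$-stationary exactly when each coordinate is less than $\tau^j$ above its lower bound. There is one such point in $v^0+\tau^j\mathbb Z^q$, so Assumption 3.2 holds. The second case requires the lower corner of $V$ to lie in $v^0+\Lambda$, which happens for countably many $v^0$. □

The increasing case covers ZDT1 and ZDT2. The analytic case covers ZDT4, the biobjective DTLZ1–3 and the spherical quadratics. The number of distance variables is arbitrary.

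## 4 A complete description on ZDT2

This section takes $\tau=1/2$, $u^0\in\{0,1\}$ and

$$\Omega=[0,1]^2,\qquad f_1(u,v)=u,\qquad f_2(u,v)=1+9v-\frac{u^2}{1+9v}.$$

The map $f$ is smooth and injective, and the Pareto set is $\mathcal X_P=[0,1]\times\{0\}$. One has

$$1-u^2+9v\le f_2(u,v)\le1-u^2+18v.\tag{1}$$

Consequently, if $(u',v')$ weakly dominates $(u,v)$, then

$$0\le u-u'\le\sqrt{18v}.\tag{2}$$

### 4.1 One linked sequence with dense refining directions

Let $v^0=\sum_{\ell\in S}2^{-\ell}$ be the binary expansion of a number in $(0,1)$ that is not a dyadic rational. Call stage $j$ *free* if $2j<\min\{\ell\in S:\ell\ge j\}$. For example, $S=\{4,16,64,\ldots\}$ gives infinitely many free stages.

**Theorem 4.1.** *Use the spread rule, arbitrary admissible poll sets in the free stages, and coordinate polling in the other stages. Then:*

1. *$L^k$ converges to $\mathcal X_P$ in the Hausdorff distance;*
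2. *there is exactly one linked sequence, and it converges to $(1,0)$;*
3. *$\limsup_k\Delta^k\ge1$.*

*If infinitely many stages are free, their poll sets can be chosen so that the refining directions of this linked sequence are dense in the Clarke tangent cone at $(1,0)$.*

*Proof.* Fix $\ell\in S$ with $\ell\ge3$, and let $\ell'$ be the next element of $S$. Put

$$H=2^{1-\ell},\qquad \sigma_\ell=\sum_{j\in S,\ j\ge\ell}2^{-j}\in(H/2,H).$$

A free stage $j<\ell$ satisfies $2j\le\ell-1$. Thus all points evaluated before $k_\ell$ lie in $x^0+H\mathbb Z^2$. Stages $\ell-1$ and $\ell$ are not free. By Lemmas 2.2 and 3.1, $L^{k_\ell}$ is a full row $G_{\ell-1}\times\{v\}$. The downward step of length $H$ has failed, so $v<H$. Hence

$$L^{k_\ell}=G_{\ell-1}\times\{\sigma_\ell\}.\tag{3}$$

*First statement.* Let $k\ge k_\ell$ and $(u,v)\in L^k$. Choose $\bar u\in G_{\ell-1}$ with $0\le u-\bar u<H$. The evaluated point $(\bar u,\sigma_\ell)$ does not dominate $(u,v)$, so $f_2(u,v)\le f_2(\bar u,\sigma_\ell)$. By (1), $9v\le20H$.

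Conversely, each point of (3) is weakly dominated by a member of $L^k$. By (2), their positions differ by at most $\sqrt{18H}$. Letting $\ell$ grow proves Hausdorff convergence.

*Second statement.* Since $\sigma_\ell>H/2$, iteration $k_\ell$ is a bottleneck by Lemma 3.2. The linked sequence is therefore unique.

On the row (3), $\gamma_1=2H$ at every point. The normalized gaps of $f_2$ are those of $u^2$, so

$$\gamma_2=\begin{cases}2H^2&\text{if }u=0,\\ 4uH\le4H-4H^2&\text{if }0<u<1,\\ 4H-2H^2&\text{if }u=1.\end{cases}$$

The spread rule selects $(1,\sigma_\ell)$, whose poll inserts $(1,\sigma_{\ell'})$. This new point is in turn the center of the bottleneck $k_{\ell'}$. Since a point enters only once, the linked sequence equals $(1,\sigma_{\ell'})$ for all $k_\ell<k\le k_{\ell'}$. It converges to $(1,0)$.

*Third statement.* Put $z_i=(1-(2^i-1)H,\ \sigma_{\ell'})$. After iteration $k_\ell$, the point $z_0$ is the only member with the largest frame size, $H$.

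Suppose that $z_i$ is the only member with the largest frame size, $2^iH\le1/2$. Its right and lower poll points are infeasible, and its upper one is infeasible or dominated. Its left poll point $z_{i+1}$ dominates the point of (3) directly above it. That point is still in the list, because all points inserted since $k_\ell$ have larger $f_1$. Hence $z_{i+1}$ is promoted and becomes the only member with frame size $2^{i+1}H$. By induction, frame size $1$ is used during stage $\ell$.

*Density.* In each free stage $j$, include a step $d_j$ in all polls at level $j$. The ratio of frame size to mesh size tends to infinity. The steps can therefore be chosen so that every unit vector is a cluster point of $d_j/\|d_j\|$.

For $\ell\le j<\ell'$, the point $(1,\sigma_{\ell'})$ is polled unsuccessfully at level $j$ during stage $j$. Small steps pointing left and up from it are feasible. Every direction of the open quadrant $\{d_1<0<d_2\}$ is thus refining, and the tangent cone is the closure of this quadrant. □

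The third statement also shows that the relation $\liminf_k\Delta^k=0$ of [3, Theorem 5.1] cannot be strengthened to a limit, even on this standard problem.

### 4.2 The role of promotion and selection

The collapse is not forced by the problem.

**Theorem 4.2.** *On the same problem, use coordinate polling, never promote a point, and select the oldest member of least level. For every $v^0\in[0,1]$, each point of $\mathcal X_P$ is the limit of a linked sequence.*

*Proof.* Lemmas 2.2 and 3.1 do not use promotion. With $h=2^{-\ell}$, they give $L^{k_\ell}=G_{\ell-1}\times\{v_\ell\}$, where $v_\ell<2h$ and $v_{\ell+1}\in\{v_\ell,v_\ell-h\}$. Call $R=G_\ell\times\{v_{\ell+1}\}$ the bottom row. During stage $\ell$, an evaluated point of $R$ belongs to the list from then on.

Give rank $0$ to the members of $L^{k_\ell}$. Give each entering point the rank of its center plus one. All centers of the stage have level $\ell$ and are treated in order of age. Their ranks, and those of the entering points, are therefore nondecreasing in time.

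Each point of rank $0$ is weakly dominated by a point of $R$ of rank at most $1$. Indeed, it belongs to $R$, or its poll evaluates the point of $R$ below it, or it is removed earlier by a lower point of rank $1$. By (2), every point of $R$ is within $6\sqrt h+h$ of a point of $R$ of rank at most $1$.

The row spreads by one grid step per rank, so all its points have rank at most $2+6/\sqrt h$. Once it is complete, nothing else enters during the stage. Every member present in stage $\ell$ thus lies within

$$\rho_\ell=2h+6\sqrt h$$

of its ancestor in $L^{k_\ell}$. The series $\sum_\ell\rho_\ell$ converges.

Given $x^*\in\mathcal X_P$, choose $z_\ell\in L^{k_\ell}$ with $z_\ell\to x^*$. Diagonal extraction gives a linked sequence $y^k$ each of whose terms is an ancestor of infinitely many $z_\ell$. For $k$ in stage $\ell$,

$$\|y^k-x^*\|\le\rho_\ell+\sum_{j\ge\ell}\rho_j,$$

which tends to zero. □

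## 5 Orthogonal poll sets and relaxed selection

The preceding sections use steps parallel to the Pareto set and the strict priority of the largest frame. This section needs neither. Fix an integer $w\ge0$. As in [4, Section 3], the center may now be any member whose level exceeds the least level by at most $w$.

**Assumption 5.1.** *There are vectors $d_i$, $i\in\mathbb Z$, whose lengths $r_i>0$ satisfy $r_{i+1}\le r_i/32$. Every poll at level $i$ consists of $\pm d_i$ and of steps of length $r_i$ orthogonal to $d_i$.*

Such poll sets exist when $\tau\le1/64$. For $i\le0$, use coordinate steps. For $i\ge1$, use the columns of $\pm\delta_i(\|z\|^2I-2zz^\top)$, where $z\in\mathbb Z^n$ depends on $i$ and $\tau^{-i}/2\le\|z\|^2\le\tau^{-i}$. This is the Householder construction of OrthoMADS [1], here indexed by the level alone. Its directions can be made dense.

**Theorem 5.1.** *Let $n\ge1$, $w\ge0$ and $x^0=0$, and let Assumption 5.1 hold. There are a closed ball $\Omega$ and a map $f\in C^\infty(\mathbb R^n,\mathbb R^2)$ such that, for every admissible selection of centers:*

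1. *the Pareto set is a Cantor set on which $f$ is injective, and $L^k$ converges to it in the Hausdorff distance;*
2. *there is exactly one linked sequence, and it converges to an interior point of $\Omega$;*
3. *every cluster point of $\pm d_i/r_i$, as $i\to\infty$, is a refining direction of this sequence.*

### 5.1 Construction

Put $B=w+1$. A *word of generation $j$* is an element of $\{2,3\}^{jB}$. Let $s_j$ be the word of generation $j$ containing only twos, so that $s_0=\varnothing$.

Starting from $c_0=(0,\ldots,0)\in\mathbb Z^B$, raise the last digit to $2$ by unit increments, then the preceding digit, and so on. This defines blocks $c_0,\ldots,c_{2B}$ such that the digit sum of $c_t$ is $t$ and $s_jc_{2B}=s_{j+1}$.

The *nodes* are the words and the *corridor nodes* $s_jc_t$, $1\le t<2B$. The *parent* $a^-$ of a nonempty node $a$ is the word obtained by deleting its last $B$ digits. The corridor will be the only passage from one generation to the next.

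Choose $\eta_i>0$ with $\eta_{i+1}\le\eta_i/4$ and $\eta_i\le(r_{i+B})^i$. With $\theta_2=(2,1)$ and $\theta_3=(1,2)$, define

$$F(a)=-\sum_i\eta_i\theta_{a_i}\quad\text{for words},\qquad F(s_jc_t)=F(s_j)-\frac{t}{2B}\,\eta_{jB+1}(1,1)\quad\text{for }1\le t<2B.$$

The first formula also applies to infinite words. These values have two properties.

**(D1)** Each node dominates its parent. Each corridor node $s_jc_t$ dominates the earlier ones of its corridor, and is dominated by every word properly extending $s_j$.

**(D2)** Two words, neither of which is a prefix of the other, are incomparable. This remains true if a word $s_j$ is replaced by a corridor node $s_jc_t$.

To see (D2), let $i$ be the first index at which the words differ. It contributes $\pm\eta_i(1,-1)$ to the difference of the values. The later terms change each component by at most $2\sum_{t>i}\eta_t<\eta_i$.

For a string $a$ with digits in $\{-1,\ldots,4\}$, padded with zeros, set $x(a)=\sum_{i\ge1}a_id_i$. Since $\sum_{i>N}r_i\le r_N/31$,

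$$\|x(a)-x(a')\|\ge\tfrac{26}{31}r_t\quad\text{if $a$ and $a'$ first differ at index $t$},\tag{4}$$

$$\|x(a)-x(a')\|\le\tfrac{4}{31}r_N\quad\text{if $a'$ is a prefix of $a$ of length $N$}.\tag{5}$$

A node $a$ is identified with the point $x(a)$.

Let $\varphi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ for $\|x\|\le1/4$ and to $0$ for $\|x\|\ge1/3$. Put $\varphi_a(x)=\varphi((x-x(a))/r_{|a|})$, where $|a|$ is the length of $a$, and define

$$\Omega=\{x:\|x\|\le r_0/4\},\qquad f=\sum_{\text{nodes }a\ne\varnothing}\big(F(a)-F(a^-)\big)\varphi_a.$$

By (4), nodes of equal length $N$ have disjoint supports. The derivatives of order $\nu$ of their sum are $O(\eta_{N-B+1}r_N^{-\nu})$. This bound is summable in $N$ for every $\nu$, so $f$ is smooth.

**Lemma 5.1.** *The Pareto set is $K=\{x(a):a\in\{2,3\}^{\mathbb N}\}$, and $f$ is injective on $K$.*

*Proof.* By (5), $\varphi_{a^-}=1$ on the support of $\varphi_a$. The nodes with $\varphi_a(x)>0$ therefore form a chain, each being the parent of the next. The chain is infinite exactly when $x=x(a)\in K$, and then $f(x)=F(a)$.

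Otherwise, $f(x)\ge F(a)$ for the last node $a$ of the chain, and (D1) shows that a point of $K$ dominates $x$. Distinct points of $K$ are incomparable by (D2). □

### 5.2 The possible moves

**Lemma 5.2.** *Suppose that all words of generation $j$ have been evaluated. Let the center $a$ be a word of generation $j$ or a node of length $(j+1)B$, polled at level $i$. Exclude the case $a=s_{j+1}$, $i=(j+2)B$. Then at most one point enters the list, by one of two moves:*

**(M1)** *from $s_jc_t$ to $s_jc_{t+1}$, where $0\le t<2B$ and $i$ is the index of the digit raised;*

**(M2)** *from a word of generation $j+1$ to the word obtained by exchanging $2$ and $3$ at index $i\le(j+1)B$.*

*Proof.* For $i\le0$, all poll points are infeasible. Let $i\ge1$.

A step $\pm d_i$ changes one digit of the padded string $a$ by one unit. By (4) and (5), the value at the poll point is $F(a')$, where $a'$ is the longest node that is a prefix of the modified string.

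Now let $d$ be a step orthogonal to $d_i$. Let $b$ be a node of length $N$, and put $y=x(a)+d$. There are three possibilities.

- If $N<i$ and $b$ is a prefix of $a$, then $\|y-x(b)\|\le(\frac4{31}+\frac1{32})r_N$, so $\varphi_b(y)=1$.
- If $a$ and $b$ first differ at an index $t\le\min\{N,i-1\}$, then $\|y-x(b)\|\ge(\frac{26}{31}-\frac1{32})r_t$, so $\varphi_b(y)=0$.
- Otherwise $N\ge i$, and the strings agree before index $i$. Since $\|d+\lambda d_i\|\ge r_i$ for every $\lambda$, one has $\|y-x(b)\|\ge\frac{26}{31}r_i$, so $\varphi_b(y)=0$.

Thus $f(y)$ is the value of a prefix of $a$, and $y$ is discarded.

It remains to examine the steps $\pm d_i$. If $|a'|\le jB$, the poll point is weakly dominated by a word of generation $j$. If $a'=a$, it repeats the value of the center. If $|a'|>(j+1)B$, the next block has a single nonzero digit, equal to $\pm1$. That block must be $c_1$, which is the excluded case.

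In the remaining case, $|a'|=(j+1)B$ and the poll point is the node $a'$ itself. If $a'$ is a word, the move is (M2) or the last move (M1). If $a'$ is a corridor node, then either $a$ is a word properly extending $s_j$, or $a$ is adjacent to $a'$ in the sequence $s_jc_0,s_jc_1,\ldots$, as the digit sums show. By (D1), only the forward move (M1) avoids being dominated by the center. □

### 5.3 Proof of Theorem 5.1

The following claim is proved by induction on $j$.

> There is an iteration $\kappa_j$ whose center is $s_j$ at level $(j+1)B$, and whose list consists exactly of the words of generation $j$.

For $j=0$, the polls at levels $0,\ldots,B-1$ give only infeasible points or the value $F(\varnothing)$. Hence $\kappa_0=B$.

Assume the claim for $j$. Let $\kappa_{j+1}\le\infty$ be the first later iteration whose center is $s_{j+1}$ at level $(j+2)B$. Until then, Lemma 5.2 applies. Finitely many points enter, all with level at most $(j+1)B$.

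There is a finite index $k^*\in(\kappa_j,\kappa_{j+1}]$ at which all levels exceed $(j+1)B$. If $\kappa_{j+1}$ is finite, take $k^*=\kappa_{j+1}$, since $(j+2)B-w>(j+1)B$. Otherwise, the iterations are eventually all unsuccessful, and the selection rule forces the least level to infinity.

*The corridor is traversed.* Iteration $\kappa_j$ inserts $s_jc_1$. A node inserted by raising digit $i$ dominates its center, so it enters with level $i-1$. The next digit to be raised has index $i$ or $i-1$. No other point can enter in the meantime, so the required poll takes place before $k^*$. By induction along the corridor, $s_{j+1}$ enters before $k^*$, with level $jB$.

*The next generation is completed.* A word of generation $j+1$, once evaluated, stays in the list until $\kappa_{j+1}$. If it enters before $k^*$, it is polled before $k^*$ at every level from its entry level to $(j+1)B$.

Call a string $\alpha$ of twos and threes *reached* if a word of generation $j+1$ beginning with $\alpha$ enters before $k^*$. Let $\beta(\alpha)$ be the least entry level of such a word. For $|\alpha|<(j+1)B$, move (M2) gives

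$$\beta(\alpha)\le|\alpha|+1\quad\Longrightarrow\quad\alpha2\text{ and }\alpha3\text{ are reached}.\tag{6}$$

Suppose that $\alpha$ is reached and contains a three. The first word beginning with $\alpha$ arises from a move (M2) at an index at most $|\alpha|$. Hence $\beta(\alpha)\le|\alpha|$. If moreover $|\alpha|\le jB$, the parent of this word is still in the list, since only its own extensions can remove it. The word is then promoted, and

$$\beta(\alpha)\le|\alpha|-1.\tag{7}$$

Now let $\alpha_i$ consist of $i$ twos. The entry level of $s_{j+1}$ gives $\beta(\alpha_i)\le i+1$ for $i\ge jB-1$. For $i\le jB-2$, argue by downward induction. By (6), $\alpha_{i+1}3$ is reached, and (7) yields

$$\beta(\alpha_i)\le\beta(\alpha_{i+1}3)\le i+1.$$

Thus every reached string satisfies the hypothesis of (6). Starting from the empty string, all words of generation $j+1$ are reached. By (D1), they are the only members from $k^*$ to $\kappa_{j+1}$. If $\kappa_{j+1}$ were infinite, the level of $s_{j+1}$ would tend to infinity without a poll at level $(j+2)B$, which is impossible. This proves the claim.

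*Conclusion.* All words of generation $j+1$ descend from the center of iteration $\kappa_j$. Each $\kappa_j$ is therefore a bottleneck, and the linked sequence is unique by Lemma 2.1.

Between $\kappa_j$ and $\kappa_{j+1}$, every member begins with a word of generation $j$, and every such word begins some member. By (5), the lists converge to $K$. During the same interval, the linked sequence consists of nodes beginning with $s_j$. It converges to $x(2,2,\ldots)$, which is interior to $\Omega$.

Finally, the linked sequence stays at $s_{j+1}$ during the unsuccessful polls of that point at levels $jB,\ldots,(j+2)B-1$. These ranges cover all nonnegative levels, and the polls at positive levels are feasible. This proves the third statement. □

## 6 Stationarity without linked sequences

Return to the selection rule of Section 2. By Lemma 2.2, all members of $L^{k_\ell}$ have just failed a poll at the same level. Any choice of one member per stage is therefore a refining subsequence, whatever its ancestry. Let $X$ be the set of cluster points of all sequences $y_\ell\in L^{k_\ell}$.

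**Theorem 6.1.** *Let $f$ be Lipschitz near each point of $\Omega$. Suppose that, for $j$ in an infinite set $J$, all polls at level $j$ during stage $j$ contain a common step $d_j$. Suppose also that every unit vector is a cluster point of $\{d_j/\|d_j\|\}_{j\in J}$.*

1. *If $\operatorname{dist}(\hat x,L^{k_\ell})\to0$ and the hypertangent cone at $\hat x$ is nonempty, then $\hat x$ is Pareto-Clarke critical.*
2. *The distance condition holds for every $\hat x\in X$ that is weakly dominated by no other point of $X$.*

*Proof.* Choose $y_\ell\in L^{k_\ell}$ converging to $\hat x$. For $j\in J$, the point $y_{j+1}$ was the center of an unsuccessful poll containing $d_j$. If a subsequence of the normalized steps converges to a hypertangent direction, the corresponding poll points are eventually feasible. Every hypertangent direction is thus refining. These directions are dense in the Clarke tangent cone, so Theorem 2.1 applies.

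For the second statement, take $z_i\in L^{k_{\ell_i}}$ converging to $\hat x$, with $\ell_i$ increasing. For $\ell_i\le\ell<\ell_{i+1}$, choose $y_\ell\in L^{k_\ell}$ weakly dominating $z_i$. Every cluster point of $y_\ell$ belongs to $X$ and weakly dominates $\hat x$, so it equals $\hat x$. By compactness, $y_\ell\to\hat x$. □

On the run of Theorem 4.1 with dense directions, Theorem 6.1 certifies the whole Pareto segment. The analysis through linked sequences certifies only $(1,0)$.

## 7 Conclusion

The list of DMulti-MADS and its linked sequences can have very different limits. On the position–distance problems studied here, one improved point replaces all the old members before they are polled. When this recurs, a single line of descent survives. The examples of Sections 4 and 5 show that density of the refining directions does not prevent the collapse. A guarantee about a set of limit points therefore needs an additional argument, such as the summable displacement of Theorem 4.2 or the common polls of Theorem 6.1.

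The implementation tested in [3] uses randomized directions, a speculative search and several starting points. It is not covered by these results, and the number of its linked sequences remains open. It is also open whether Theorem 5.1 extends to the usual value $\tau=1/2$.
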